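\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\intercal}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Unperturbed LoRA Training in the NTK Regime has No Spurious\\ Local Minima for Almost Every Pre-Norm Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the neural tangent kernel (NTK) regime with $N$ data points and $K$ outputs, low-rank adaptation (LoRA) of rank $r$ is known to have no spurious local minima if $r(r+1)/2>KN$ and a random quadratic perturbation is added to the loss. We remove the perturbation. For pre-norm transformers with adapters on query, key, value, or MLP input matrices, we prove that (i) for almost every choice of pre-trained weights, and simultaneously for all datasets and all positive weight decays, the ordinary LoRA loss has no spurious local minima once $r(r+3)/2>KN$; (ii) this threshold is exact, and ``almost every'' cannot be replaced by ``every''; (iii) near the pre-trained weights, a version of the guarantee holds without linearizing the network.
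\end{abstract}

\section{Introduction}
Large pre-trained transformers are commonly fine-tuned by low-rank adaptation (LoRA) \citep{hu}, which replaces a frozen matrix $W_0\in\R^{m\times n}$ by
\[
W_0+uv^\T,\qquad u\in\R^{m\times r},\quad v\in\R^{n\times r},
\]
and trains $u$ and $v$, usually with weight decay. This problem is non-convex even after the network is linearized. For the linearized network, \citet[Theorem 4.1]{jang} proved that all second-order stationary points are global minimizers if $r(r+1)/2>KN$ and the term $\langle P,QQ^\T\rangle$ is added to the loss. Here $Q$ stacks $u$ and $v$, and $P$ is a generic positive semi-definite matrix.

As those authors point out, the theorem does not cover the loss used in practice, which has $P=0$. One cannot pass to the limit $P\to0$: we exhibit transformers whose unperturbed loss has a spurious local minimum at rank $\lfloor N/2\rfloor$. Adding $P$ is also unattractive, since it has more entries than the matrix being adapted. This leaves the question of whether rank of order $\sqrt N$ suffices for the actual loss, with the features that an actual architecture produces.

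\paragraph{Contribution.}
We answer this question for pre-norm transformers with untied embeddings. Outside a single null set of pre-trained weights, the unperturbed loss has no spurious second-order stationary points whenever
\[
\frac{r(r+3)}{2}>KN
\]
(Theorem~\ref{thm:main}). The data, the convex loss, and the weight decay $\lambda>0$ may all be chosen after the weights. Adapters may be placed on any matrices that read from a normalization layer, which includes the customary query--value configuration. When the inequality fails, spurious local minima can occur on an open set of weights (Theorem~\ref{thm:lower}). We also obtain perturbation-free guarantees at larger ranks for other matrices and architectures (Theorem~\ref{thm:other}), and a local guarantee for the nonlinear network (Theorem~\ref{thm:nl}). The theorem of \citet{jang} follows from the same lemmas (Corollary~\ref{cor:P}).

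The main idea is that the pre-trained weights already contain a perturbation. One can rotate the residual stream and change the normalization gains without changing the function that the network computes. These operations do change the metric in which weight decay measures the factor $v$. By the spectral theorem, a rotation and a diagonal gain together produce \emph{every} positive definite metric, and we show that a generic metric on one factor is enough.

\subsection{Prior works}
\paragraph{Landscape of LoRA.}
The closest work is \citet{jang}, whose model is motivated by the experiments of \citet{malladi}. \citet{nguyen} avoid linearization and prove that stationary points are rank-deficient. They retain the perturbation $P$, and their threshold depends on the layer dimensions. \citet{kim}, \citet{mcrae}, and \citet{zhang} treat unperturbed factorizations under restricted strong convexity or restricted isometry assumptions. For the linearized loss these assumptions fail when $KN<\max(m,n)$, because some rank-one update then changes no prediction. \citet{park} argues for a much smaller threshold under i.i.d.\ Gaussian features or a Polyak--\L ojasiewicz assumption. By Theorem~\ref{thm:lower}, no threshold smaller than ours holds for almost all transformer weights.

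\paragraph{Matrix factorization.}
The factorization of \citet{burer} has a benign landscape at rank of order $\sqrt N$ for generic costs \citep{boumal,du} and for generic constraint matrices \citep{cifuentes}. Neither hypothesis holds here. The cost is a multiple of the identity, and transformer features are highly structured; for example, their rank is at most the number of tokens. We use three ideas from this literature. Our notion of regularity is a form of the dual nondegeneracy of \citet{alizadeh}. Lemma~\ref{lem:count} adapts the count of negative eigenvalues in \citet[Theorem 3.4]{boumal}. Our lower bounds are transformer counterparts of the examples for semi-definite programs of \citet{waldspurger}, where the quantity $r(r+1)/2+r$ already appears, and of \citet{bhojanapalli} and \citet{ocarroll}, where exceptional instances require linear rank.

\paragraph{Symmetries of transformers.}
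Absorbing gains into adjacent matrices and rotating the residual stream is the computational invariance that \citet{ashkboos} use for compression. The change of basis inside an attention head is also well known. To our knowledge, these symmetries have not been used before to exclude spurious local minima of LoRA.

\subsection{Organization}
Section~\ref{s:prelim} fixes the model. Section~\ref{s:regular} derives a nondegeneracy property of transformer features, from which Section~\ref{s:main} deduces the main theorem. Section~\ref{s:lower} gives the matching lower bounds, and Section~\ref{s:nl} treats the nonlinear network. The appendices contain the remaining proofs.

\section{Problem setting and preliminaries}\label{s:prelim}
\paragraph{Matrix notation.}
We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$ for the Frobenius (or Euclidean), operator, and nuclear norms, and $\Sy^k$ for the symmetric $k\times k$ matrices. For $S\in\R^{m\times n}$, put
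\[
S^\sharp=\begin{bmatrix}0&S\\S^\T&0\end{bmatrix},\qquad\text{so that}\qquad
\langle S^\sharp,QQ^\T\rangle=2\langle S,uv^\T\rangle\quad\text{for }Q=\begin{bmatrix}u\\v\end{bmatrix}.
\]
Operations on sets of matrices act elementwise, as in $Q^\T\G^\sharp Q=\{Q^\T E^\sharp Q:E\in\G\}$. Null sets refer to Lebesgue measure on affine spaces and Haar measure on groups.

\paragraph{Neural network.}
Let $f_\Theta\colon\mathcal X\to\R^K$ be a network whose parameter $\Theta$ ranges over a Euclidean space. The input set $\mathcal X$ is countable, for example all token sequences or all digital images. We assume that $\Theta\mapsto f_\Theta(X)$ is real analytic, as it is with softmax, GELU, and SiLU. Only Section~\ref{s:nl} needs more than continuous differentiability in $\Theta$.

We adapt $T$ disjoint weight matrices $W^{(t)}\in\R^{m_t\times n_t}$. Given inputs $X_1,\dots,X_N$, the \emph{feature space} of $W^{(t)}$ is
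\[
\G_t(\Theta)=\operatorname{span}\big\{\nabla_{W^{(t)}}f^{(j)}_\Theta(X_i):1\le i\le N,\ 1\le j\le K\big\},\qquad \dim\G_t(\Theta)\le KN.
\]

\paragraph{Fine-tuning loss.}
Let $\ell(\cdot,Y)$ be convex, non-negative, and twice continuously differentiable. For pre-trained weights $\Theta_0$ and an update $\delta=(\delta_1,\dots,\delta_T)$, the linearized risk is
\[
\hat L(\delta)=\frac1N\sum_{i=1}^N\ell\Big(f_{\Theta_0}(X_i)+\sum_{t=1}^T\langle\nabla_{W^{(t)}}f_{\Theta_0}(X_i),\delta_t\rangle,\ Y_i\Big),
\]
with one inner product for each output coordinate. Let $Q_t\in\R^{(m_t+n_t)\times r}$ stack $u_t$ and $v_t$. We abbreviate $Q=(Q_t)_t$, $uv^\T=(u_tv_t^\T)_t$, and $\|\delta\|_*=\sum_t\|\delta_t\|_*$. The LoRA loss and the full fine-tuning loss are
\[
F(Q)=\hat L(uv^\T)+\frac\lambda2\sum_t\|Q_t\|^2,\qquad \Phi(\delta)=\hat L(\delta)+\lambda\|\delta\|_*.
\]
Thus $F$ is the loss of \citet{jang} with $P=0$.

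\paragraph{Stationary and optimal points.}
A \emph{second-order stationary point} (SOSP) has zero gradient and positive semi-definite Hessian. Every local minimizer is an SOSP. By \citet[Lemma 5.1]{recht}, $\|\delta_t\|_*$ is the minimum of $\frac12\|Q_t\|^2$ over factorizations $\delta_t=u_tv_t^\T$ with any given number of columns that is at least $\rank\delta_t$. Hence $F(Q)\ge\Phi(uv^\T)$. We call $Q$ \emph{optimal} if $F(Q)=\min\Phi$. An optimal $Q$ minimizes $F$ globally, and its update $uv^\T$ solves the full fine-tuning problem.

\paragraph{Pre-norm transformers.}
An input $X$ is a matrix with one column per token, encoding its content and position. Let $d\ge2$ be the width. Put $\e=\mathbf 1/\sqrt d\in\R^d$ for LayerNorm and $\e=0$ for RMSNorm. With a fixed $\epsilon>0$, let
\[
\Pi=I-\e\e^\T,\qquad \nu(z)=\frac{\Pi z}{\sqrt{\|\Pi z\|^2/d+\epsilon}},
\]
and apply $\nu$ to matrices column by column. A \emph{pre-norm transformer} computes $Z_0=O_0X$ and
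\begin{equation}\label{eq:net}
\begin{aligned}
Z_l&=Z_{l-1}+O_l\,\psi_l\big(W_l(\Gamma_l\nu(Z_{l-1})+\beta_l\mathbf 1^\T);\omega\big),\qquad l=1,\dots,D,\\
f_\Theta(X)&=\psi_{D+1}\big(W_{D+1}(\Gamma_{D+1}\nu(Z_D)+\beta_{D+1}\mathbf 1^\T);\omega\big).
\end{aligned}
\end{equation}
The gains $\Gamma_l$ are diagonal, and $\beta_l$ is absent for RMSNorm. The parameter $\Theta$ consists of all $O_l,W_l,\Gamma_l,\beta_l$ and further parameters $\omega$, with no ties among them. The maps $\psi_l$ are arbitrary analytic maps.

In an attention sublayer, $W_l$ stacks $W_Q,W_K,W_V$, and $O_l=W_O$. Masks, rotary embeddings, and grouped heads are part of $\psi_l$. In an MLP sublayer, $W_l$ stacks the up and gate matrices. Inner biases belong to $\omega$, and output biases arise from a constant row of $\psi_l$. A \emph{reading matrix} is any block of rows of some $W_l$.

\paragraph{Split matrices.}
In an arbitrary network, write $\Theta=(W,\Theta')$. We call $W$ \emph{$h$-split} if its columns can be partitioned into $h$ groups with the following property. For each invertible $A$ that is block diagonal for this partition, there is an invertible linear map $\tau_A$, continuous in $A$, such that $f_{(WA,\tau_A\Theta')}=f_{(W,\Theta')}$ for all $\Theta$. We use the same term if this holds for rows, with $AW$ in place of $WA$.

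In standard attention with $h$ heads, $W_V$ and $W_O$ are $h$-split, by $(W_V,W_O)\mapsto(AW_V,W_OA^{-1})$ and the matching change of the value bias. So are $W_Q$ and $W_K$ when the scores are plain inner products. This remains true with post-normalization or tied embeddings.

\paragraph{Facts from geometry.}
Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and a semialgebraic set is a finite union of smooth submanifolds \citep[Chapter 2]{bochnak}. The critical values of a smooth map form a null set (Sard's theorem). Preimages of null sets under submersions are null. A nonzero analytic function on a Euclidean space has a null zero set.

\section{Transformer features are almost always regular}\label{s:regular}
Call a subspace $\G\subseteq\R^{m\times n}$ \emph{$h$-regular} if, for all $S\in\G$, all $s\ge1$, and all $Q\in\R^{(m+n)\times s}$ of rank $s$,
\[
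(I+S^\sharp)Q=0\quad\Longrightarrow\quad\dim Q^\T\G^\sharp Q\ \ge\ \frac{s^2}{2h}+\frac s2 .
\]
We say \emph{regular} for $1$-regular. In that case the conclusion reads $Q^\T\G^\sharp Q=\Sy^s$. The equation on the left will be the stationarity condition of LoRA. Because $S$ ranges over all of $\G$, the definition involves neither the labels, nor the loss, nor $\lambda$.

\begin{theorem}\label{thm:regular}
For almost every $\Theta$, the following hold for all finite lists of inputs.
\begin{enumerate}
\item[(a)] In a pre-norm transformer, the feature space of every reading matrix is regular.
\item[(b)] In any network, the feature space of every $h$-split matrix is $h$-regular.
\end{enumerate}
Moreover, every function computed by a pre-norm transformer is computed by some $\Theta$ for which (a) holds.
\end{theorem}

The proof uses three lemmas. The first is a transversality argument of a standard kind, stated for an arbitrary affine family of costs.

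\begin{lemma}\label{lem:sard}
Let $\mathcal V,\mathcal D\subseteq\Sy^k$ be subspaces and let $\Lambda_0\in\Sy^k$. For almost every $\Lambda\in\Lambda_0+\mathcal D$, every matrix $Q$ that satisfies $(\Lambda+E)Q=0$ for some $E\in\mathcal V$ also satisfies
\[
Q^\T\mathcal DQ\subseteq Q^\T\mathcal VQ .
\]
\end{lemma}
\begin{proof}
It suffices to fix the number $s$ of columns. The set
\[
\{(\Lambda,E,Q)\in(\Lambda_0+\mathcal D)\times\mathcal V\times\R^{k\times s}:(\Lambda+E)Q=0\}
\]
is a finite union of smooth manifolds. By Sard's theorem, almost every $\Lambda$ is a regular value of the projection $(\Lambda,E,Q)\mapsto\Lambda$ on each of them. At a solution with such a $\Lambda$, every $\dot\Lambda\in\mathcal D$ extends to a tangent vector $(\dot\Lambda,\dot E,\dot Q)$ with $\dot E\in\mathcal V$. Differentiating the equation gives
\[
(\dot\Lambda+\dot E)Q+(\Lambda+E)\dot Q=0 .
\]
Multiply on the left by $Q^\T$ and use $Q^\T(\Lambda+E)=0$. The result is $Q^\T\dot\Lambda Q=-Q^\T\dot EQ$.
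\end{proof}

The second lemma says that a generic change of coordinates on one side makes any subspace regular.

\begin{lemma}\label{lem:oneside}
Let $\G\subseteq\R^{m\times n}$ be a subspace, and let $\mathcal D\subseteq\Sy^n$ consist of the block diagonal matrices for a partition into $h$ groups. There is a null set $\mathcal N\subset\mathcal D$ such that $\G B^\T$ is $h$-regular for every invertible $B$ with $B^\T B\in\mathcal D\setminus\mathcal N$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sard} to $\mathcal V=\G^\sharp$ and the affine space $\{\diag(I_m,\Sigma):\Sigma\in\mathcal D\}$. Let $\mathcal N$ consist of the inverses of the exceptional $\Sigma\succ0$. It is null, since inversion is a diffeomorphism of the positive definite cone of $\mathcal D$.

Let $B$ be as stated, let $S\in\G$, and suppose $(I+(SB^\T)^\sharp)Q=0$, where $Q$ stacks $u,v$ and has full column rank $s$. Put $w=B^\T v$ and let $Q'$ stack $u,w$. The equation becomes
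\[
u+Sw=0,\qquad (B^\T B)^{-1}w+S^\T u=0,
\]
that is, $(\diag(I,(B^\T B)^{-1})+S^\sharp)Q'=0$. Therefore
\[
Q^\T(\G B^\T)^\sharp Q=Q'^\T\G^\sharp Q'\supseteq w^\T\mathcal Dw .
\]
Since $u=-Sw$ and $v=B^{-\T}w$, the matrix $w$ has rank $s$. Choose a basis of $\R^s$ among its rows, with $s_k$ rows from group $k$. For two chosen rows $w_a,w_b$ of the same group, possibly equal and written as columns, $w_aw_b^\T+w_bw_a^\T$ lies in $w^\T\mathcal Dw$. These matrices are linearly independent over unordered pairs. Their number is $\sum_ks_k(s_k+1)/2\ge s^2/(2h)+s/2$.
\end{proof}

The third lemma says that normalization layers supply such changes of coordinates. Let $b$ denote the parameters $(\Gamma,\beta)$ of one normalization layer, and define
\[
B(b)=\Gamma\Pi+\beta\e^\T,\qquad \mathcal O=\{R\in\R^{d\times d}:R^\T R=I,\ R\e=\e\}.
\]
For $R\in\mathcal O$ and $z\in\R^d$ we have
\begin{equation}\label{eq:norm}
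\Gamma\nu(z)+\beta=B(b)(\nu(z)+\e),\qquad \nu(Rz)+\e=R(\nu(z)+\e).
\end{equation}

\begin{lemma}\label{lem:metric}
The matrix $B(b)$ is invertible for almost every $b$. The preimage of any null subset of $\Sy^d$ under $\pi(R,b)=R^\T B(b)^\T B(b)R$, where $R\in\mathcal O$, is null.
\end{lemma}
For RMSNorm, $\pi(R,b)=R^\T\Gamma^2R$ is the spectral decomposition. Appendix~\ref{a:metric} proves the lemma for both normalizations.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
There are countably many input lists and finitely many matrices, so we may fix one list and one matrix $W$. The tuples of features whose span is $h$-regular form a semialgebraic set. Hence the set $\mathcal B$ of parameters at which the assertion fails is Borel.

(a) Let $W$ be a block of rows of $W_k$, and write $B_l=B(b_l)$. Put
\[
\tilde W_l=W_lB_l,\qquad\theta=\big((O_l)_l,(\tilde W_l)_l,\omega\big),\qquad\mathbf b=(b_l)_l .
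\]
On the open set of full measure where all $B_l$ are invertible, $\Theta\mapsto(\theta,\mathbf b)$ is a diffeomorphism, and we use it as a system of coordinates. By \eqref{eq:norm}, the argument of $\psi_l$ in \eqref{eq:net} is $\tilde W_l(\nu(Z_{l-1})+\e\mathbf 1^\T)$. So the network is a function $\tilde f_\theta$ of $\theta$ alone. Let $\tilde\G(\theta)$ be its feature space for the block $\tilde W=WB_k$. By the chain rule, the feature space of $W$ is $\G(\theta,\mathbf b)=\tilde\G(\theta)B_k^\T$.

For $R\in\mathcal O$, define $R\cdot\theta$ by $O_l\mapsto RO_l$ and $\tilde W_l\mapsto\tilde W_lR^\T$ for all $l$. This map preserves Lebesgue measure. By \eqref{eq:norm} and induction, it replaces each $Z_l$ by $RZ_l$ and leaves the arguments of all $\psi_l$ unchanged. Thus $\tilde f_{R\cdot\theta}=\tilde f_\theta$. Differentiating in $\tilde W$ gives $\tilde\G(R\cdot\theta)=\tilde\G(\theta)R^\T$, and so
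\[
\G(R\cdot\theta,\mathbf b)=\tilde\G(\theta)\,(B_kR)^\T .
\]
Lemma~\ref{lem:oneside} with $h=1$ and Lemma~\ref{lem:metric} now show that
\begin{equation}\label{eq:orbit}
\text{for every }\theta,\qquad(R\cdot\theta,\mathbf b)\notin\mathcal B\ \text{ for almost every }(R,\mathbf b).
\end{equation}
With $dR$ the Haar probability measure, invariance and Tonelli's theorem give
\[
\iint 1_{\mathcal B}(\theta,\mathbf b)\,d\theta\,d\mathbf b=\iiint 1_{\mathcal B}(R\cdot\theta,\mathbf b)\,dR\,d\mathbf b\,d\theta=0 .
\]
This proves (a). The last sentence of the theorem follows from \eqref{eq:orbit}, applied to all lists and matrices at once. Indeed, $\theta$ is defined for every $\Theta$, and $(R\cdot\theta,\mathbf b)$ computes the same function as $\Theta$.

(b) Transposition preserves $h$-regularity, so assume the columns are split. Let $A\cdot\Theta=(WA,\tau_A\Theta')$. Differentiating the invariance gives $\G(A\cdot\Theta)=\G(\Theta)B^\T$ with $B=A^{-1}$. The map $B\mapsto B^\T B$ is a submersion from the invertible block diagonal matrices to $\mathcal D$. By Lemma~\ref{lem:oneside}, for every $\Theta$ we have $A\cdot\Theta\notin\mathcal B$ for almost every $A$. By Tonelli's theorem, $\{\Theta:A\cdot\Theta\in\mathcal B\}$ is null for some $A$. Since $\Theta\mapsto A\cdot\Theta$ is linear and invertible, $\mathcal B$ is null.
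\end{proof}

\section{Unperturbed LoRA has no spurious local minima}\label{s:main}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every pre-norm transformer architecture there is a null set $\mathcal N$ of weights such that the following holds for all $\Theta_0\notin\mathcal N$. For every choice of adapted reading matrices, every dataset $\{(X_i,Y_i)\}_{i=1}^N$, every loss $\ell$ as in Section~\ref{s:prelim}, every $\lambda>0$, and every $r$ with
\[
\frac{r(r+3)}2>KN,
\]
each SOSP of $F$ is optimal. In particular, it is a global minimizer of $F$, and $uv^\T$ is a global minimizer of $\Phi$.
\end{theorem}

The set $\mathcal N$ is the exceptional set of Theorem~\ref{thm:regular}(a). A given checkpoint could lie in it. However, by \eqref{eq:orbit}, a random rotation and a random choice of normalization parameters move any checkpoint out of $\mathcal N$ with probability one, without changing a single prediction.

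Other matrices and architectures are covered at larger ranks.

\begin{theorem}\label{thm:other}
For any network and almost every $\Theta_0$, the following holds for all datasets, all losses, and all $\lambda>0$. Each SOSP of $F$ is optimal, provided every adapted matrix satisfies one of these conditions:
\begin{enumerate}
\item[(a)] it is a reading matrix of a pre-norm transformer, and $r(r+3)/2>KN$;
\item[(b)] it is $h$-split, and $r^2/(2h)+3r/2>KN$.
\end{enumerate}
If $r\ge KN$, the conclusion holds for every $\Theta_0$ and arbitrary adapted matrices.
\end{theorem}

Cross-entropy depends only on the $K-1$ differences $f^{(j)}-f^{(K)}$, so for this loss $K$ may be replaced by $K-1$. For example, the binary language tasks of \citet{jang} have $N=32$ and adapt $W_Q,W_V$ in RoBERTa-base, a post-norm model with $12$ heads. Condition (b) covers them at $r=16$. For a pre-norm model, $r=7$ suffices.

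\begin{corollary}\label{cor:gd}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:other}, suppose $\ell(\cdot,Y)$ is analytic, as the squared and cross-entropy losses are. For each bounded set $\mathcal U$ of initial points there is $\alpha_0>0$ such that, for each step size $\alpha\in(0,\alpha_0)$, gradient descent on $F$ converges to an optimal point from almost every point of $\mathcal U$.
\end{corollary}
The proof is in Appendix~\ref{a:gd}. The corollary applies to the usual initialization once arbitrarily small noise is added to the zero factor. It does not address an exactly zero factor.

Our lemmas also recover the perturbed theorem of \citet{jang}, under the weaker rank condition.

\begin{corollary}\label{cor:P}
Take any network, weights, and dataset, and let $\lambda\ge0$ and $r(r+3)/2>KN$. Stack all factors into one matrix $Q$. For almost every $P\succeq0$, each SOSP of $F(Q)+\langle P,QQ^\T\rangle$ is a global minimizer of this function.
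\end{corollary}

\subsection{Proofs}
Regularity uses up $r(r+1)/2$ dimensions of a feature space at a full-rank stationary point. The next lemma, which follows the idea of \citet[Theorem 3.4]{boumal}, shows that a spurious SOSP needs $r$ more. Write $\G_t=\G_t(\Theta_0)$.

\begin{lemma}\label{lem:count}
Let $\Lambda_t\in\Sy^{m_t+n_t}$, and let $Q$ be an SOSP of
\[
F_\Lambda(Q)=\hat L(uv^\T)+\tfrac12\textstyle\sum_t\langle\Lambda_t,Q_tQ_t^\T\rangle .
\]
Suppose $F_\Lambda(Q')<F_\Lambda(Q)$ for some $Q'$ with any number of columns. Then there are $t$ and $S\in\G_t$ such that
\[
(\Lambda_t+S^\sharp)Q_t=0,\qquad\rank Q_t=r,\qquad\dim Q_t^\T\G_t^\sharp Q_t+r\le\dim\G_t .
\]
\end{lemma}
\begin{proof}
Let $S_t=\nabla_{\delta_t}\hat L(uv^\T)\in\G_t$ and $M_t=\Lambda_t+S_t^\sharp$. Stationarity says $M_tQ_t=0$. By convexity of $\hat L$,
\[
0>F_\Lambda(Q')-F_\Lambda(Q)\ge\tfrac12\sum_t\langle M_t,Q_t'Q_t'^\T-Q_tQ_t^\T\rangle=\tfrac12\sum_t\langle M_t,Q_t'Q_t'^\T\rangle .
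\]
So some $M_t$ has a unit eigenvector $a$ with eigenvalue $-\mu<0$. We vary only this layer and drop the index $t$. Define
\[
\mathcal T\colon\G\to\Sy^r\times\R^r,\qquad\mathcal T(E)=(Q^\T E^\sharp Q,\ Q^\T E^\sharp a).
\]
Let $(H,x)$ be orthogonal to the range of $\mathcal T$. Consider the direction $\xi=QH+ax^\T$, with blocks $\xi_u,\xi_v$. For every $E\in\G$,
\[
\langle E,\xi_uv^\T+u\xi_v^\T\rangle=\langle E^\sharp Q,\xi\rangle=\langle\mathcal T(E),(H,x)\rangle=0 .
\]
Thus the predictions have zero derivative along $\xi$, and the Hessian of $\ell$ does not contribute to the second derivative. Using $MQ=0$,
\[
0\le\nabla^2F_\Lambda(Q)[\xi,\xi]=2\langle S,\xi_u\xi_v^\T\rangle+\langle\Lambda,\xi\xi^\T\rangle=\langle\xi,M\xi\rangle=-\mu\|x\|^2 .
\]
Hence $x=0$.

If $Qx=0$, then $(0,x)$ is orthogonal to the range of $\mathcal T$, so $x=0$. This shows $\rank Q=r$. Moreover, the orthogonal complement of the range lies in $\Sy^r\times\{0\}$, so the range contains $\{0\}\times\R^r$. It therefore equals $(Q^\T\G^\sharp Q)\times\R^r$, and its dimension is at most $\dim\G$.
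\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:other}]
Let $Q$ be an SOSP that is not optimal. The function $\Phi$ is coercive, so it has a minimizer. A minimum-norm factorization $Q'$ of that minimizer satisfies $F(Q')=\min\Phi<F(Q)$. Lemma~\ref{lem:count} with $\Lambda_t=\lambda I$ gives $t$ and $S\in\G_t$ with
\[
(I+(S/\lambda)^\sharp)Q_t=0,\qquad\rank Q_t=r,\qquad\dim Q_t^\T\G_t^\sharp Q_t+r\le KN .
\]
Outside the null set of Theorem~\ref{thm:regular}, the space $\G_t$ is $h$-regular, with $h=1$ for a reading matrix. Then $r^2/(2h)+3r/2\le KN$, contrary to the hypothesis.

For arbitrary $\Theta_0$, the space $Q_t^\T\G_t^\sharp Q_t$ contains $Q_t^\T S^\sharp Q_t=-\lambda Q_t^\T Q_t\ne0$. Hence $1+r\le KN$, which is impossible if $r\ge KN$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
Regard the layers as a single layer with block diagonal features spanning a space $\G$, and put $\Lambda=\lambda I+2P$. Apply Lemma~\ref{lem:sard} with $\mathcal V=\G^\sharp$ and with $\mathcal D$ the space of all symmetric matrices. For almost every $P$, each stationary $Q$ of rank $r$ then has $Q^\T\G^\sharp Q=\Sy^r$. By Lemma~\ref{lem:count}, a non-global SOSP would force $r(r+1)/2+r\le KN$.
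\end{proof}

\section{The rank threshold is exact}\label{s:lower}
In this section $K=1$ and $\ell(x,y)=\frac12(x-y)^2$. A local minimizer of $F$ is \emph{spurious} if it is not a global minimizer of $F$.

\begin{theorem}\label{thm:lower}
Let $r\ge1$. Consider a pre-norm transformer of any depth and of width $d\ge r+4$, with either normalization, a linear head, $N$ linearly independent one-token inputs, and an attention sublayer with $W_V,W_O\in\R^{d\times d}$. Adapt this $W_V$, together with any other reading matrices outside the head.
\begin{enumerate}
\item[(a)] If $r(r+3)/2\le N$, there are labels and $\lambda>0$ such that $F$ has a spurious local minimizer for all $\Theta_0$ in a nonempty open set.
\item[(b)] If $2r\le N$, there are labels, $\lambda>0$, and $\Theta_0$ such that $F$ has a spurious local minimizer.
\end{enumerate}
For general networks, spurious local minimizers can occur whenever $r<N$.
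\end{theorem}

By (a), the condition of Theorem~\ref{thm:main} cannot be weakened for any value of $KN$. By (b), the null set cannot be removed, since exceptional weights require rank linear in $N$. The last sentence matches the last sentence of Theorem~\ref{thm:other}.

We first construct suitable features and then realize them in a transformer. Put
\[
S=\diag(I_r,2),\qquad J=\diag(I_r,-r/2),\qquad\hat\delta=\diag(I_r,0),
\]
and let $J^\perp$ be the orthogonal complement of $J$ in $\Sy^{r+1}$. Matrices in $\Sy^{r+1}$ are padded with zeros to size $d\times d$.

\begin{lemma}\label{lem:trap}
Let $T=1$. Suppose the span $\G$ of the features $G_1,\dots,G_N$ lies in $J^\perp$, and contains $S$ and the matrices $e_ae_{r+1}^\T+e_{r+1}e_a^\T$ for $a\le r$. Then, for suitable labels and $\lambda>0$, the point $\hat Q$ with $u=v=[I_r\ \ 0]^\T$ is a spurious local minimizer. If $\G=J^\perp$, then $F>F(\hat Q)$ at all points near the set $\mathcal K=\{\hat QR:R^\T R=I_r\}$ and outside it.
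\end{lemma}
\begin{proof}
Write $S=\sum_ic_iG_i$, and choose $Y_i=f_{\Theta_0}(X_i)+\langle G_i,\hat\delta\rangle+N\lambda c_i$, with $\lambda$ fixed below. Then $\nabla\hat L(\hat\delta)=-\lambda S$. Since $\langle S,\hat\delta\rangle=r=\frac12\|\hat Q\|^2$,
\begin{equation}\label{eq:trap}
F(Q)-F(\hat Q)=\frac1{2N}\sum_i\langle G_i,uv^\T-\hat\delta\rangle^2+\lambda\Big(\tfrac12\|Q\|^2-\langle S,uv^\T\rangle\Big).
\end{equation}
Substitute $u=p+q$ and $v=p-q$. The symmetric part of $uv^\T$ is $pp^\T-qq^\T$. Split $p$ into its first $r$ rows $p_1$, its next row $p_2$, and the remainder $p_3$, and split $q$ likewise. The second term of \eqref{eq:trap} is at least $\lambda(-\|p_2\|^2+\|p_3\|^2+\|q\|^2)$.

Because $\G$ contains the matrices $e_ae_{r+1}^\T+e_{r+1}e_a^\T$, the first term is at least $\kappa\|p_1p_2^\T-q_1q_2^\T\|^2$, where $\kappa>0$ depends only on the features. On the neighborhood of $\mathcal K$ where $\sigma_{\min}(p_1)>1/2$ and $\|q\|^2<1/32$, this is at least
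\[
\kappa\big(\tfrac12\|p_1p_2^\T\|^2-\|q\|^4\big)\ge\kappa\big(\tfrac18\|p_2\|^2-\tfrac1{32}\|q\|^2\big).
\]
Taking $\lambda=\kappa/16$, we obtain on this neighborhood
\[
F(Q)-F(\hat Q)\ge\lambda\big(\|p_2\|^2+\|p_3\|^2+\tfrac12\|q\|^2\big)\ge0 .
\]
So $\hat Q$ is a local minimizer. If $F(Q)=F(\hat Q)$ there, then $p_2,p_3,q$ vanish, and \eqref{eq:trap} shows that $\diag(p_1p_1^\T-I_r,0)$ is orthogonal to $\G$. When $\G=J^\perp$, this matrix is a multiple of $J$ with last entry zero. It therefore vanishes, and $Q\in\mathcal K$.

Finally, $\hat\delta-J=\diag(0,r/2)$ has rank one and gives the same predictions as $\hat\delta$. Its nuclear norm is $r/2$, so a minimum-norm factorization $Q'$ has $F(Q')=F(\hat Q)-\lambda r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the last sentence, take the linear model $f_W(X_i)=\langle G_i,W\rangle$. Let its features be the $r+1$ matrices named in Lemma~\ref{lem:trap}, repeated as needed. They all lie in $J^\perp$.

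For (a) and (b) we use features proportional to $yy^\T$, where $y=(\zeta,1)\in\R^{r+1}$ and $\|\zeta\|^2=r/2$. These lie in $J^\perp$. They also span it. Indeed, suppose a quadratic form $\zeta^\T A\zeta+2b^\T\zeta+c$ vanishes on this sphere. Comparing $\pm\zeta$ gives $b=0$, and then $A=-(2c/r)I$, so the matrix of the form is a multiple of $J$. Since $\dim J^\perp=r(r+3)/2$, in case (a) we can choose $y_1,\dots,y_N$ so that the $y_iy_i^\T$ span $J^\perp$.

In case (b), use the $2r$ points $\zeta=\pm\sqrt{r/2}\,e_a$, repeated as needed. The two matrices for a given $a$ differ by a nonzero multiple of $e_ae_{r+1}^\T+e_{r+1}e_a^\T$, and all $2r$ matrices sum to $rS$. So Lemma~\ref{lem:trap} applies in both cases.

We now realize these features. Let $\Pi_0$ be the projection of $\R^d$ onto its first $r+2$ coordinates. Identify $\R^{r+1}$ isometrically with $\{y:\Pi_0y=y,\ \mathbf 1^\T y=0\}$. This amounts to an orthogonal change of coordinates in $u$ and $v$, so it does not affect Lemma~\ref{lem:trap}. Put $w=(e_{d-1}-e_d)/\sqrt2$, and choose $O_0$ so that $O_0X_i=z_i:=y_i+w$. In the given attention sublayer take $W_V=0$ and $W_O=\Gamma=\Pi_0$. Take $O_l=0$ in the other sublayers, and set all biases to zero. Let the final gain be $I$ and the head be $w^\T$.

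On one token all attention weights equal $1$. As a function of $W_V$, the output is therefore
\[
w^\T\nu\big(z_i+\Pi_0W_V\Pi_0\nu(z_i)\big).
\]
Both $z_i$ and $w$ are orthogonal to $\mathbf 1$, we have $w^\T z_i=1$, and $\sigma^2=\|z_i\|^2/d+\epsilon$ does not depend on $i$. So $\nu(z_i)=z_i/\sigma$, and the gradient of $w^\T\nu$ at $z_i$ is $w/\sigma-z_i/(d\sigma^3)$. Hence
\[
\nabla_{W_V}f_{\Theta_0}(X_i)=-\frac{y_iy_i^\T}{d\sigma^4}.
\]
All other adapted matrices have zero features. Their factors contribute only weight decay, and we set them to zero in $\hat Q$, $Q'$, and $\mathcal K$. This proves (b).

In case (a), Lemma~\ref{lem:trap} gives a compact neighborhood $\mathcal U$ of $\mathcal K$ with
\[
\min_{\partial\mathcal U}F>\min_{\mathcal U}F>F(Q').
\]
Keep the labels and $\lambda$ fixed. As $F$ is jointly continuous in $(\Theta_0,Q)$, both inequalities persist for all nearby $\Theta_0$. A minimizer of $F$ over $\mathcal U$ is then an interior point and a spurious local minimizer.
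\end{proof}

\section{The guarantee holds locally without linearization}\label{s:nl}
Let $F^{\rm nl}$ and $\Phi^{\rm nl}$ be defined like $F$ and $\Phi$, with $\hat L$ replaced by the exact risk
\[
\hat{\mathcal L}(\delta)=\frac1N\sum_{i=1}^N\ell(f_{\Theta_0+\delta}(X_i),Y_i).
\]
Regularity is a property of the weights, and almost every $\Theta_0$ turns out to have a whole neighborhood on which it holds. This yields a guarantee whose radius depends neither on the labels nor on $\lambda$.

\begin{theorem}\label{thm:nl}
Adapt reading matrices of a pre-norm transformer. For almost every $\Theta_0$ and every list of inputs, there are $\rho,C>0$ with the following property. Take any labels, any $\lambda>0$, and any $r$ with $r(r+1)/2>KN$. Let $Q$ be an SOSP of $F^{\rm nl}$ whose update $\delta=uv^\T$ has $\|\delta\|_*<\rho$.
\begin{enumerate}
\item[(a)] The update is stationary for full fine-tuning, that is, $0\in\nabla\hat{\mathcal L}(\delta)+\lambda\,\partial\|\delta\|_*$, and $F^{\rm nl}(Q)=\Phi^{\rm nl}(\delta)$.
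\end{enumerate}
Suppose further that $\ell(x,y)=\frac12\|x-y\|^2$, that the Jacobian at $\Theta_0$ of the $KN$ outputs with respect to the adapted matrices has rank $KN$, and that $\eta:=\lambda+\|\delta\|_*<\rho$.
\begin{enumerate}
\item[(b)] We have $(1-C\eta)F^{\rm nl}(Q)\le\min\Phi^{\rm nl}$.
\item[(c)] If $T=1$, then $Q$ is a global minimizer of $F^{\rm nl}$, and $\delta$ is the unique global minimizer of $\Phi^{\rm nl}$.
\end{enumerate}
\end{theorem}

The minima in (b) and (c) are taken over all updates, of any rank and size. The condition on the Jacobian says that the empirical NTK matrix is nonsingular. The proof, given in Appendix~\ref{a:nl}, uses compactness and gives no explicit value of $\rho$.

\section{Conclusion}
The symmetries of a pre-norm transformer provide the genericity that earlier analyses obtained by modifying the loss. As a result, $r(r+3)/2>KN$ is the exact condition on $r$ and $KN$ under which ordinary weight-decayed LoRA on reading matrices has a benign linearized landscape for almost all weights and all data. We do not know whether the same threshold holds for matrices that write to the residual stream, for post-norm models, or with tied embeddings, where Theorem~\ref{thm:other} requires larger ranks. Convergence from an exactly zero factor and an explicit radius in Theorem~\ref{thm:nl} also remain open.

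\appendix
\section{Omitted proof of Lemma~\ref{lem:metric}}\label{a:metric}
Since $\pi(RR',b)=R'^\T\pi(R,b)R'$, the rank of the differential of $\pi$ does not depend on $R$. At $R=I$ the differential is
\[
(\Omega,\dot b)\mapsto B^\T B\,\Omega-\Omega\,B^\T B+\partial_b(B^\T B)[\dot b],\qquad\Omega^\T=-\Omega,\quad\Omega\e=0 .
\]
Its entries, like $\det B$, are polynomials in $b$. It therefore suffices to find one $b$ at which $B$ is invertible and the differential is onto $\Sy^d$. Then $B$ is invertible and $\pi$ is a submersion outside a closed null set, which proves the lemma.

Take $\Gamma=\diag(\sqrt{c_1},\dots,\sqrt{c_d})$ with distinct $c_i>0$, and $\beta=\Gamma\e$. Then $B=\Gamma$ is invertible. We use the following observation: if a symmetric $A$ has simple spectrum, then in an orthonormal eigenbasis of $A$, the commutators $A\Omega-\Omega A$ with $\Omega$ skew-symmetric are exactly the symmetric matrices with zero diagonal.

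For RMSNorm, $B^\T B=\Gamma^2$. Varying $\Gamma$ gives all diagonal matrices, and the commutators give the rest.

For LayerNorm, the blocks of $B^\T B$ with respect to $\R^d=\e^\perp\oplus\R\e$ are
\[
A=\Pi\Gamma^2\Pi|_{\e^\perp},\qquad\Pi\Gamma\beta,\qquad\|\beta\|^2 .
\]
A variation $\dot\beta$ leaves $A$ fixed and changes the other two blocks by $(\Pi\Gamma\dot\beta,\,2\e^\T\Gamma\dot\beta)$. This is a bijection from $\R^d$ to $\e^\perp\times\R$. It remains to show that $\Omega$ and $\Gamma$ produce every variation of $A$.

Let $\chi(x)=\prod_i(x-c_i)$. Its derivative has $d-1$ distinct real roots $\mu_k$, none equal to any $c_i$. The vector $y=(\Gamma^2-\mu_kI)^{-1}\e$ satisfies
\[
\e^\T y=-\frac{\chi'(\mu_k)}{d\,\chi(\mu_k)}=0,\qquad\Gamma^2y=\mu_ky+\e,
\]
so $Ay=\mu_ky$. Thus $A$ has the simple spectrum $(\mu_k)_k$, and the commutators give all variations with zero diagonal in its eigenbasis.

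The map $(c_i)_i\mapsto(\mu_k)_k$ is a submersion. Indeed, passing between simple roots and coefficients is a local diffeomorphism, and $\chi\mapsto\chi'/d$ is a surjective affine map between spaces of monic polynomials. The derivative of a simple eigenvalue is the corresponding diagonal entry of $\dot A$ in the eigenbasis. So varying $\Gamma$ produces every diagonal, and the differential is onto. \qed

\section{Omitted proof of Corollary~\ref{cor:gd}}\label{a:gd}
We use two published results on gradient descent with a constant step size $\alpha$. First, for an analytic function, a bounded sequence of iterates converges if each step decreases the function by at least a fixed positive multiple of the squared gradient norm \citep{absil}. Second, for a $C^2$ function with $L$-Lipschitz gradient and $\alpha<1/L$, the initial points from which the iterates converge to a stationary point whose Hessian has a negative eigenvalue form a null set \citep{lee}.

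Let $c=\sup_{\mathcal U}F$. Since $F$ is coercive, there is a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals $1$ on $\{F\le c+1\}$. The function $\tilde F=\chi F+(1-\chi)(c+1)$ has an $L$-Lipschitz gradient for some $L$. The sets $\{\tilde F<c+1\}$ and $\{F<c+1\}$ coincide, and $\tilde F=F$ on them.

Put $\alpha_0=1/L$. For $\alpha<\alpha_0$, each step on $\tilde F$ decreases it by at least $\frac\alpha2\|\nabla\tilde F\|^2$. Iterates started in $\mathcal U$ therefore stay in the compact set $\{F\le c\}$ and agree with the iterates for $F$. By the first result they converge, necessarily to a stationary point. By the second result, the limit is an SOSP for almost every initial point, and hence it is optimal. \qed

\section{Omitted proof of Theorem~\ref{thm:nl}}\label{a:nl}
\paragraph{Regularity near $\Theta_0$.}
Fix a list of inputs and a reading matrix. Regularity of its feature space is determined by the signs of finitely many polynomials in the features, which are analytic functions of $\Theta$. Each of these functions either vanishes identically or has a null zero set. So all the signs are constant near almost every $\Theta_0$. Combine this with Theorem~\ref{thm:regular}, and take a countable union over input lists. For almost every $\Theta_0$ and every list, there is then $\rho_0>0$ such that all $\G_t(\Theta_0+\delta)$ are regular whenever $\|\delta\|_*\le\rho_0$. We take $\rho\le\min(\rho_0,1)$.

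\paragraph{Proof of (a).}
Let $S_t=\nabla_{\delta_t}\hat{\mathcal L}(\delta)\in\G_t(\Theta_0+\delta)$ and $M_t=\lambda I+S_t^\sharp$. Stationarity gives $M_tQ_t=0$. Let $s=\rank Q_t$. Regularity, applied to a basis of the column space of $Q_t$, gives $s(s+1)/2\le KN$. Hence $s<r$, and $Q_tx=0$ for some unit vector $x$.

For any vector $a$, replacing $Q_t$ by $Q_t+\tau ax^\T$ adds $\tau^2aa^\T$ to $Q_tQ_t^\T$. It therefore changes $F^{\rm nl}$ by $\frac12\tau^2a^\T M_ta+o(\tau^2)$. Since $Q$ is an SOSP, $M_t\succeq0$, that is, $\|S_t\|_{\rm op}\le\lambda$. From $\langle M_t,Q_tQ_t^\T\rangle=0$ we obtain
\[
\tfrac\lambda2\|Q_t\|^2=-\langle S_t,\delta_t\rangle\le\lambda\|\delta_t\|_*\le\tfrac\lambda2\|Q_t\|^2 .
\]
So equality holds throughout. Together with $\|S_t\|_{\rm op}\le\lambda$, this says that $-S_t\in\lambda\,\partial\|\delta_t\|_*$ and $F^{\rm nl}(Q)=\Phi^{\rm nl}(\delta)$.

\paragraph{Proof of (b).}
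Let $\varphi(\delta)$ and $y$ be the vectors of all outputs and all labels, divided by $\sqrt N$. Then $\hat{\mathcal L}=\frac12\|\varphi-y\|^2$. Let $\A_\delta$ be the Jacobian of $\varphi$ at $\delta$. Shrink $\rho_0$ so that, on the ball $\|\delta\|_*\le\rho_0$, the map $\delta\mapsto\A_\delta$ is Lipschitz and the adjoints $\A_\delta^*$ are uniformly bounded below. From now on, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\rho$, $r$, $\lambda$, $Q$, or the labels.

Put $g=\varphi(\delta)-y$, so that $S=(S_t)_t=\A_\delta^*g$. Since $\|S_t\|_{\rm op}\le\lambda$, we have $\|g\|\le C\lambda$. Hence
\[
\Phi^{\rm nl}(\delta)\le C\lambda^2+\lambda\|\delta\|_*\le C\lambda\eta .
\]
Let $\delta'$ be any global minimizer of the coercive function $\Phi^{\rm nl}$. Then $\lambda\|\delta'\|_*\le\Phi^{\rm nl}(\delta)$, so $\|\delta'\|_*\le C\eta$. For small $\rho$, this places $\delta'$ in the ball of radius $\rho_0$.

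Write $\Delta=\delta'-\delta$. Using $\lambda\|\delta\|_*+\langle S,\delta\rangle=0$, we have the identity
\begin{equation}\label{eq:gap}
\Phi^{\rm nl}(\delta')-\Phi^{\rm nl}(\delta)
=\underbrace{\tfrac12\|\varphi(\delta')-\varphi(\delta)\|^2}_{I_1}
+\underbrace{\langle g,\varphi(\delta')-\varphi(\delta)-\A_\delta\Delta\rangle}_{I_2}
+\underbrace{\lambda\|\delta'\|_*+\langle S,\delta'\rangle}_{I_3}.
\end{equation}
Here $I_1,I_3\ge0$ and $I_2\ge-C\lambda\|\Delta\|^2$. Moreover,
\[
\lambda\|\Delta\|^2\le C\eta\,\lambda(\|\delta\|_*+\|\delta'\|_*)\le C\eta\,\Phi^{\rm nl}(\delta).
\]
This proves (b).

\paragraph{Proof of (c).}
Let $T=1$ and drop the index $t$. Take a factorization $Q'$ of $\delta'$ with $\|Q'\|^2=2\|\delta'\|_*\le C\eta$, and put $\Xi=Q'Q'^\T-QQ^\T$. The upper right block $\bar\Xi$ of $\Xi$ is $\Delta$. We have $I_3=\frac12\langle M,Q'Q'^\T\rangle$, $MQ=0$, and $0\preceq M\preceq2\lambda I$. Therefore
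\[
\|M\Xi\|^2=\|MQ'Q'^\T\|^2\le\|Q'\|^2\,\|M\|_{\rm op}\,\langle M,Q'Q'^\T\rangle\le C\eta\lambda\,I_3 .
\]
Let $S_0=\A_0^*g/\lambda\in\G(\Theta_0)$. Then $\|S_0\|\le C_0$ for a constant $C_0$, and $\|S_0-S/\lambda\|\le C\eta$. It follows that
\[
I_3\ge\frac{c\lambda}\eta\,\big\|\lambda^{-1}M\Xi\big\|^2\ge\frac\lambda\eta\Big(c\,\|(I+S_0^\sharp)\Xi\|^2-C\eta^2\|\Xi\|^2\Big).
\]
Similarly, $\|\varphi(\delta')-\varphi(\delta)-\A_0\Delta\|\le C\eta\|\Delta\|$. Since $\lambda\le\eta$,
\[
I_1\ge\frac\lambda\eta I_1\ge\frac\lambda\eta\Big(c\,\|\A_0\bar\Xi\|^2-C\eta^2\|\Xi\|^2\Big).
\]
Substituting into \eqref{eq:gap} gives
\begin{equation}\label{eq:growth}
0\ge\Phi^{\rm nl}(\delta')-\Phi^{\rm nl}(\delta)\ge\frac\lambda\eta\Big(c\,\|(I+S_0^\sharp)\Xi\|^2+c\,\|\A_0\bar\Xi\|^2-C\eta\|\Xi\|^2\Big).
\end{equation}

We claim that, for every $S_0\in\G(\Theta_0)$, the linear map $\Xi\mapsto((I+S_0^\sharp)\Xi,\ \A_0\bar\Xi)$ is injective on symmetric matrices. Suppose a nonzero $\Xi$ lies in its kernel. Write $\Xi=UHU^\T$, where the $s$ columns of $U$ are a basis of the range of $\Xi$ and $H\in\Sy^s$. Then $(I+S_0^\sharp)U=0$, and for every $E\in\G(\Theta_0)$,
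\[
\langle U^\T E^\sharp U,H\rangle=2\langle E,\bar\Xi\rangle=0 .
\]
By regularity, the matrices $U^\T E^\sharp U$ fill $\Sy^s$. So $H=0$, a contradiction, and the claim follows.

By compactness of $\{S_0\in\G(\Theta_0):\|S_0\|\le C_0\}$, the claim yields
\[
\|(I+S_0^\sharp)\Xi\|^2+\|\A_0\bar\Xi\|^2\ge c\,\|\Xi\|^2
\]
with a uniform $c>0$. For small enough $\rho$, inequality \eqref{eq:growth} then forces $\Xi=0$, so $\delta'=\delta$. Thus $\delta$ is the unique minimizer of $\Phi^{\rm nl}$. By (a), $F^{\rm nl}(Q)=\min\Phi^{\rm nl}\le\inf F^{\rm nl}$, so $Q$ is a global minimizer of $F^{\rm nl}$. \qed

\end{document}
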